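# Cutting Plane Methods without the Cutting Plane Property: Nearly Optimal Oracle Complexity for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with a set-valued quasimonotone operator on a convex body in the unit ball of $\mathbb R^n$. Neither the cutting plane property, nor continuity, nor the existence of a Minty point is assumed. Accuracy is measured in the sense of Goldstein, and only evaluations of the operator are counted.

For a measurable oracle, a randomized cutting plane method finds an $\varepsilon$-solution with probability at least $1-\varepsilon$ after $O(n\log(n/\varepsilon)\log\log(n/\varepsilon))$ evaluations. For $\varepsilon\le c/n$ this matches the lower bound for convex minimization up to the double logarithm. A deterministic variant needs $O(n^3\log(n/\varepsilon))$ evaluations. Hence, in each fixed dimension, all these problems can be solved at a linear rate.

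*Keywords:* Variational inequalities, quasimonotone and pseudomonotone operators, cutting plane property, oracle complexity

*Mathematics Subject Classification:* 47J20, 65K15, 90C33, 90C60

## 1. Introduction

For a set $K\subset\mathbb R^n$ and an operator $F:K\to2^{\mathbb R^n}$, the variational inequality $VI(K,F)$ asks for $x^*\in K$ and $f^*\in F(x^*)$ with

$$\langle f^*,v-x^*\rangle\ge0\qquad\forall\,v\in K. \tag{1}$$

Its solution set is written $SOL(K,F)$. We denote the Euclidean norm by $|\cdot|$ and closed balls by $B(x,r)$. Logarithms are to base 2.

**Definition 1.1 (Generalized monotonicity).** Let $x,y$ range over $K$, and let $f^x\in F(x)$ and $f^y\in F(y)$ be arbitrary. The operator $F$ is

- **pseudomonotone** if $\langle f^x,y-x\rangle\ge0$ implies $\langle f^y,y-x\rangle\ge0$,
- **quasimonotone** if $\langle f^x,y-x\rangle>0$ implies $\langle f^y,y-x\rangle\ge0$.

A point $x\in K$ is a **Minty point** if $\langle f^y,y-x\rangle\ge0$ for all $y$ and $f^y$.

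Monotone operators are pseudomonotone, and pseudomonotone operators are quasimonotone. A quasimonotone operator need not have a Minty point. Our standing hypotheses are the following.

**Assumption A.**

- **(A.1)** $K\subset B(0,1)$ is a known convex body, that is, a compact convex set with nonempty interior.
- **(A.2)** $F$ is quasimonotone and has nonempty values on $K$.
- **(A.3)** $F$ is accessed through an oracle which, queried at $y\in K$, returns one fixed element of $F(y)$. For randomized methods this selection is assumed to be Borel measurable.

A query at $y$ with answer $f$ yields the half-space $\{v:\langle f,v-y\rangle\le0\}$, which contains every Minty point. The classical difficulty is that the bounding hyperplane may pass through a solution although $y$ is far from being one. It is usually excluded by hypothesis.

**Definition 1.2 (Cut property, see [4, 12]).** $F$ has the cutting plane property, or cut property, if the conditions $x^*\in SOL(K,F)$, $y\in K$, $f\in F(y)$ and $\langle f,x^*-y\rangle\ge0$ together imply $y\in SOL(K,F)$.

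This property already fails for bilinear saddle point problems. Langenberg [12] showed that the Bregman proximal point algorithm converges without it when the boundary of $K$ contains no segment. Curvature of the feasible set can thus replace a property of the operator. We apply this idea to cutting plane methods, for which the property was introduced, and ask how many additional evaluations its absence costs. The set $K$ is arbitrary, and the curvature is supplied by intersecting it with balls.

Since $F$ may be discontinuous, a notion of accuracy has to involve values at nearby points, as in Goldstein [7].

**Definition 1.3.** A point $x\in K$ is an **$\varepsilon$-solution** if for each $v\in K$ there are $y\in K\cap B(x,\varepsilon)$ and $f\in F(y)$ with

$$\langle f,v-x\rangle\ge-\varepsilon|f|.$$

**Remark 1.4.** Suppose that all values of $F$ have norm at most $M$, and let $x$ be an $\varepsilon$-solution.

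1. By the minimax theorem, a single $f\in\operatorname{cl\,conv}F(K\cap B(x,\varepsilon))$ satisfies $\langle f,v-x\rangle\ge-\varepsilon M$ for all $v\in K$. If $F$ is upper semicontinuous with compact convex values, it follows that cluster points of $\varepsilon_k$-solutions, $\varepsilon_k\to0$, solve (1).
2. If $F$ is single-valued and $\Lambda$-Lipschitz, then $\langle F(x),v-x\rangle\ge-\varepsilon(M+2\Lambda)$ for all $v\in K$.
3. If $F=\partial\psi$ with $\psi$ convex and $M$-Lipschitz, then $\psi(x)\le\min_K\psi+3\varepsilon M$.

Let us review what is known. Analytic center methods for pseudomonotone problems were analyzed under hypotheses implying the cut property [4, 6]. For monotone operators, suitable averages of the query points are approximate weak solutions [14], but this argument depends on monotonicity itself. Konnov's combined relaxation methods [11] cover set-valued operators with a Minty point.

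The closest result is due to Anagnostides, Farina, Sandholm and Zhang [1]. They obtain a running time polynomial in $n$ and $\log(1/\varepsilon)$ for single-valued Lipschitz operators with a Minty point, using an extragradient step to produce deep cuts. Soleymani, Farina and Jaillet [18] treat set-valued inclusions with a Minty point, but their oracle evaluates resolvents. We are not aware of a published bound that is logarithmic in $1/\varepsilon$ under Assumption A.

**Theorem 1.5.** *Let Assumption A hold, let $0<\varepsilon\le\frac12$, and put*

$$L=\log(8n/\varepsilon),\qquad N=nL\cdot\min\{n,\log L\}.$$

1. *There is a randomized method which makes $O(N)$ queries and returns an $\varepsilon$-solution with probability at least $1-\varepsilon$. Otherwise it reports failure.*
2. *There is a deterministic method which makes $O(nN)$ queries and returns an $\varepsilon$-solution.*

*The implied constants are absolute.*

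Minimizing a convex function that is 1-Lipschitz in the maximum norm over $[-1,1]^n$, to a small accuracy $\varepsilon'$, requires $\Omega(n\log(1/\varepsilon'))$ subgradient queries. This holds for randomized methods as well [3, 15]. Scale the cube into the unit ball and apply Remark 1.4. It follows that $\Omega(nL)$ queries are necessary under Assumption A when $\varepsilon\le c/n$, with an absolute constant $c>0$. Thus part 1 is optimal up to the factor $\log L$, and part 2 has the optimal order in $\varepsilon$ in every fixed dimension.

The proof has three parts:

- In Section 3 we reduce the problem to finding one number, the radius of a suitable ball.
- Testing a single radius costs $O(nL)$ queries, and $O(L)$ digits of the radius are needed. In Section 4 we find all digits for nearly the price of one test.
- This search accepts a deep cut as evidence of a robust descent direction. In Section 5 we show how to choose the query points so that the evidence is reliable.

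## 2. Cuts and centroids

### 2.1. Normalization and notation

By John's theorem [10], every convex body contains an ellipsoid whose $n$-fold dilate about its center contains the body. Hence $K=c+AK'$ with $B(0,1/n)\subset K'\subset B(0,1)$, and $\|A\|\le n$ by (A.1). The operator $x'\mapsto A^TF(c+Ax')$ is quasimonotone on $K'$. Its $(\varepsilon/n)$-solutions are mapped to $\varepsilon$-solutions of the original problem. Replacing $\varepsilon$ by $\varepsilon/n$ at most doubles $L$, so we assume from now on that

$$B(0,1/n)\subset K\subset B(0,1).$$

Let $G(y)$ be the oracle's answer at $y$ scaled to unit length, with $G(y)=0$ if the answer is zero. A point with $G(y)=0$ solves (1) and is an $\varepsilon$-solution. *Every procedure below stops successfully as soon as it queries such a point.*

Let $\ell$ be the least integer with $\lambda:=2^{-\ell}\le\varepsilon/(100n)$. Then $\ell\ge8$, $\ell=O(L)$ and $n\lambda\le1/200$. We fix

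$$\sigma=\lambda^2,\qquad\tau=\lambda^{10},\qquad\delta=\lambda^{17},\qquad\mu=\lambda^{60}.$$

We write $K_r=\{x\in K:|x|\le r\}$. A point $z$ **cuts off** $v$ if $\langle G(z),v-z\rangle>0$. In that case (A.2) gives

$$\langle f,v-z\rangle\ge0\qquad\forall\,f\in F(v). \tag{2}$$

For a finite set $Z$ of queried points, $P(Z)$ is the closed convex set of those $v\in K$ which are cut off by no point of $Z$. We say that $Z$ **covers** a set $C\subset K$ if $P(Z)\cap C=\emptyset$. We call $Z$ **$\eta$-thin** if $P(Z)$ contains no ball of radius $\eta^2\lambda^3$.

### 2.2. Auxiliary results

We use two facts from [8].

- A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e<2^{-1/2}$ of its volume.
- Every finite measure with a positive density on $K$ has a *centerpoint* $q\in K$. This means that each half-space with $q$ on its boundary carries at least the fraction $1/(n+1)$ of the mass.

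To *cut a body $Q$ with the unit vector $g$* means to replace it by $\{v\in Q:\langle g,v-c\rangle\le0\}$, where $c$ is its centroid. The following estimate is standard, see [15].

**Lemma 2.1.** *Let a convex body $Q\subset K$ be cut successively with $g_1,\dots,g_m$, at the centroids $c_1,\dots,c_m$. If $0<\gamma\le1$ and $m>2n\log(2/\gamma)$, then for each $v\in Q$ there is an $i$ with $\langle g_i,c_i-v\rangle<\gamma$.*

**Proof.** Otherwise the set $v+\frac\gamma2(Q-v)$ survives all cuts. This gives $(\gamma/2)^n\le2^{-m/2}$, a contradiction. □

Without a Minty point, the cuts may remove everything. The next lemma turns this event into a solution. It is a constructive form of an alternative used by Aussel and Hadjisavvas [2].

**Lemma 2.2.** *If a nonempty finite set $Z$ of queried points covers $\operatorname{conv}Z$, then an $\varepsilon$-solution can be computed without further queries.*

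**Proof.** Put $a_z(v)=\langle G(z),v-z\rangle$. Delete points from $Z$ one at a time, as long as the remaining set is nonempty and covers its own convex hull. Let $I$ be the final set. By the minimax theorem there are $\alpha_z\ge0$ with $\sum_{z\in I}\alpha_za_z>0$ on $\operatorname{conv}I$.

We claim that some $x\in\operatorname{conv}I$ satisfies $a_z(x)>0$ for all $z\in I$. If not, the minimax theorem yields a probability vector $\beta$ with $\sum\beta_za_z\le0$ on $\operatorname{conv}I$. Take the largest $c\ge0$ with $\alpha-c\beta\ge0$. This vector has a zero entry $z_0$, and $\sum(\alpha_z-c\beta_z)a_z>0$ on $\operatorname{conv}I$. So $z_0$ could have been deleted, a contradiction.

Such an $x$ is found by linear programming. Given $v\in K$, the point $y=x+s(v-x)$ is cut off by all $z\in I$ when $s>0$ is small. For $f\in F(y)$, averaging (2) over $I$ gives $\langle f,y-x\rangle\ge0$, that is, $\langle f,v-x\rangle\ge0$. □

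**Lemma 2.3.** *Suppose that a Borel set meets each line of some fixed direction in a set of diameter at most $w$. Then a uniformly distributed point of a ball of radius $r$ lies in this set with probability at most $nw/(2r)$.*

**Proof.** Let $\omega_n$ be the volume of the unit ball. By Fubini's theorem the probability is at most $w\omega_{n-1}/(r\omega_n)$. An inscribed double cone shows that $\omega_n\ge2\omega_{n-1}/n$. □

## 3. A fundamental lemma and its consequences

The usual outcome of a cutting plane method is a thin set $Z$. Without the cut property this locates nothing, because $P(Z)$ may be long. We show that thinness has another use. It converts a descent direction at $x$, even one that leaves a given ball, into a deep cut made from *inside* that ball.

**Lemma 3.1.** *Let $0<\eta\le1$, and let $Z\subset K_r$ be $\eta$-thin. Given $x\in K_{r+\sigma}$ and $q\in K$, one can compute without queries a point $y\in K_{r+\sigma}\cap B(x,\eta)$ such that*

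$$\langle f,x-y\rangle\ge\frac{\eta\sigma}8\big(\langle f,x-q\rangle-\eta|f|\big)\qquad\forall\,f\in F(y). \tag{3}$$

**Proof.** Put $s=\eta/4$ and $t=s\sigma/2$. The ball $V=(1-\frac\eta2)q+\frac\eta2B(0,1/n)$ lies in $K\cap B(q,\eta)$. Hence $x+t(V-x)$ is a ball in $K$ of radius $\eta^2\sigma/(16n)\ge\eta^2\lambda^3$. By thinness, one of its points $w=x+t(v-x)$, $v\in V$, is cut off by some $z\in Z$. Define

$$y=(1-s)w+sz.$$

Then $|y-x|\le2t+2s\le\eta$ and

$$|y|\le(1-s)(r+\sigma+2t)+sr\le r+\sigma-s\sigma+2t=r+\sigma.$$

The point $z$ also cuts off $y$, so $\langle f,y-z\rangle\ge0$ by (2). The identity

$$(1-s)(x-y)=s(y-z)+(1-s)t(x-v)$$

now gives $\langle f,x-y\rangle\ge t\langle f,x-v\rangle$. Since $|v-q|\le\eta$, (3) follows. □

The first consequence is where the curvature of the ball enters.

**Proposition 3.2.** *Let $r\ge-2\sigma$. Suppose that $Z_0\subset K_r$ covers $K_{r-\sigma}$ and that $Z_1\subset K_{r+10\sigma}$ is $\lambda$-thin. Then $O(n\ell)$ further queries yield an $\varepsilon$-solution.*

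**Proof.** Put $R=r+11\sigma>0$. If $Z_0$ covers $K_R$, apply Lemma 2.2. Otherwise choose $p\in P(Z_0)\cap K_R$. For any other point $a$ of this set, the midpoint of $a$ and $p$ lies in $P(Z_0)$ and so has norm greater than $r-\sigma$. Since all norms are at most 1,

$$|a-p|^2\le4\Big(\max\{|a|,|p|\}^2-\big|\tfrac{a+p}2\big|^2\Big)\le96\sigma.$$

Thus $Z_0$ covers $K_R\setminus C$, where $C=K_R\cap B(p,10\lambda)$ is a convex body.

We maintain two bodies, initially $C$ and $K$, with centroids $x$ and $q$. In each step we apply Lemma 3.1 with $Z_1$ and $\eta=\lambda$, query the resulting point $y\in K_R$, and put $g=G(y)$. If $\langle g,x-q\rangle\ge2\lambda$, we cut the first body with $g$. Otherwise we cut the second.

*Suppose that the first body is cut more than $2n\log(16/\lambda^4)$ times.* At these steps (3) gives $\langle g,x-y\rangle\ge\lambda^4/8$. By Lemma 2.1, each $v\in C$ satisfies $\langle g,x-v\rangle<\lambda^4/8$ at one of them, and is then cut off by $y$. These queries and $Z_0$ lie in $K_R$ and together cover it, so Lemma 2.2 applies.

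*Suppose that the second body is cut more than $2n\log(2/\lambda)$ times.* By Lemma 2.1, each $v\in K$ satisfies $\langle g,q-v\rangle<\lambda$ at one of these steps. There $|y-p|\le11\lambda\le\varepsilon$ and

$$\langle g,p-v\rangle\le|p-x|+\langle g,x-q\rangle+\langle g,q-v\rangle<13\lambda\le\varepsilon.$$

So $p$ is an $\varepsilon$-solution. □

**Proposition 3.3.** *Let $r\ge0$, let $Z\subset K_r$ be $\mu$-thin, and let a map $q:K_{r+\sigma}\to K$ be given. Then $O(n\ell)$ queries yield either an $\varepsilon$-solution, or points $x\in K_{r+\sigma}$ and $z\in K$ with*

$$|z-x|\le\mu,\qquad G(z)\ne0,\qquad\langle G(z),x-q(x)\rangle<2\mu. \tag{4}$$

**Proof.** Start with the body $K_{r+\sigma}$. At the current centroid $x$, apply Lemma 3.1 with $q(x)$ and $\eta=\mu$, query the resulting point $z$, and cut the body with $G(z)$. As long as (4) does not occur, (3) gives $\langle G(z),x-z\rangle\ge\mu^2\sigma/8$. By Lemma 2.1, after $O(n\ell)$ steps the queried points cover $K_{r+\sigma}$. They lie in this set, so Lemma 2.2 applies. □

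At any given radius we can produce either a cover or a thin set.

**Lemma 3.4 (Testing a radius).** *For each $r\in\mathbb R$, $O(n\ell)$ queries yield a set $Z_0\subset K_r$ such that either $Z_0$ covers $K_{r-\sigma}$, or $r\ge\sigma$ and $Z_0$ is $\mu$-thin.*

**Proof.** If $r<\sigma$, take $Z_0=\emptyset$. Otherwise start with $K_r$, and repeatedly query the centroid and cut with the answer. Stop after $m=\lfloor2n\log(1/(\sigma\mu^2\lambda^3))\rfloor+1$ steps. The remaining body is $P(Z_0)\cap K_r$.

Suppose that $P(Z_0)$ contains both a point $a\in K_{r-\sigma}$ and a ball $D$ of radius $\mu^2\lambda^3$. Then the remaining body contains $(1-\sigma)a+\sigma D$. Hence $(\sigma\mu^2\lambda^3)^n\le2^{-m/2}$, contrary to the choice of $m$. □

Testing $\ell$ radii in this way would cost a squared logarithm. Our methods test only one.

## 4. The radius search

### 4.1. The algorithm

The search maintains a convex body $X\subset K$, initially $K$, and tries to increase

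$$\rho(X)=\min\{|x|:x\in X\}.$$

It also maintains a *target rule*, which proposes points $q\in K$ towards which descent may be possible.

A **step** with radius $r>\rho(X)$ and target $q$ is as follows. Let $x$ be the centroid of $X\cap K_r$. Choose a perturbation $h\in B(0,\tau)$, and query

$$y=(1-\lambda^3-\lambda^9)x+\lambda^3q+h,\qquad g=G(y). \tag{5}$$

- If $\langle g,x-y\rangle>\delta$, make a **position cut**: replace $X$ by $\{v\in X:\langle g,v-x\rangle\le0\}$.
- Otherwise make a **target cut**: pass the half-space $H=\{v:\langle g,v-q\rangle\le0\}$ to the target rule.

Since $B(0,1/n)\subset K$, we have $B(y-h,2\tau)\subset K$. Moreover $|y-x|\le\sigma$. All results of this section hold for arbitrary perturbations.

Steps are grouped into rounds. The target rule prescribes a quota of target cuts per round and a number $T$. Put $J=2\ell-1$, so that $2^{-J}=2\sigma$.

**Algorithm 4.1: Radius search.**

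1. *Set $X:=K$, the level $j:=0$, and $k:=0$.*
2. *(Round $k$.) Put $\rho_k=\rho(X)$ and $\Delta_k=2^{-j}$. Make steps with radius $\rho_k+\frac32\Delta_k$ until either $\rho(X)\ge\rho_k+\Delta_k$ (an **advance**) or the quota is filled (a **stall**).*
3. *After an advance set $j:=j-1$. After a stall set $j:=\min\{j+1,J\}$.*
4. *After the $T$-th stall return $\rho:=\rho(X)$. Otherwise set $k:=k+1$ and go to Step 2.*

*Whenever $\operatorname{vol}X<(\delta/2)^n\operatorname{vol}K$, stop and obtain an $\varepsilon$-solution from Lemma 2.2.*

To justify the last instruction, suppose that $v\in K$ is cut off by no query. Then $\langle g,x-v\rangle>\delta$ at every position cut, and so $v+\frac\delta2(K-v)\subset X$. Hence the queries cover $K$ when the volume test is met.

Since $\rho(X)<1$, no advance occurs at level 0. Consequently there are at most as many advances as stalls, and at most $2T$ rounds.

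Target cuts made at too large a radius may be misleading, and we do not know which radii are too large. The following two rules handle this in different ways.

**Rule A.** Let $T=512\ell$. Maintain bodies $W_p$ for $p=0,\dots,\lfloor\log T\rfloor$, all initially equal to $K$. In each round, serve them one after another until each has received $n$ target cuts. While $W_p$ is served, the target is its centroid, and a target cut replaces $W_p$ by $W_p\cap H$.

After each stall whose number is a multiple of $2^p$, *reset* $W_p$. Its new value is the intersection of $K$ with the half-spaces of all earlier target cuts, for whichever body they were made, whose query point satisfies $|y|\le\rho(X)$. If this intersection has no interior, use $K$ instead.

**Rule B.** Let $T=80n\ell$. Maintain a density on $K$, initially 1. The target is a centerpoint of the corresponding measure, and a target cut halves the density outside $H$. The quota is $n$.

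The dyadic restarts of Rule A are borrowed from adaptive online learning [5, 9]. Rule B follows the weighting technique for search with errors [13, 17].

### 4.2. The number of queries

**Lemma 4.2.** *Algorithm 4.1 makes at most $15nT$ position cuts. In total it makes $O(n\ell\log\ell)$ queries under Rule A and at most $1360\,n^2\ell$ under Rule B.*

**Proof.** A homothety centered at the point of least norm of $X$ shows that

$$\operatorname{vol}(X\cap K_{r'})\le\Big(\frac{r'-\rho(X)}{r-\rho(X)}\Big)^n\operatorname{vol}(X\cap K_r)\qquad\text{for }r'\ge r>\rho(X). \tag{6}$$

Let $X_i$ and $r_i$ be the body and the radius just before the $i$-th position cut, and put $V_i=\operatorname{vol}(X_i\cap K_{r_i})$. If this cut belongs to round $k$, then $r_i-\rho(X_i)\ge\Delta_k/2\ge\sigma$. So (6) and the volume test give

$$V_i\ge\sigma^n\operatorname{vol}X_i\ge(\sigma\delta/2)^n\operatorname{vol}K.$$

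If the next position cut belongs to the same round, then $V_{i+1}\le2^{-1/2}V_i$.

Suppose instead that it belongs to round $k'>k$. The centroid used for the $i$-th cut lies in $X_{i+1}$, so $\rho_{k'}=\rho(X_{i+1})\le r_i$. Hence $r_{i+1}-r_i\le\frac32\,2^{k'-k}\Delta_k$. Applying (6) to $X_i\supset X_{i+1}$ gives

$$V_{i+1}\le(1+3\cdot2^{k'-k})^nV_i\le8^{n(k'-k)}V_i.$$

After $m$ position cuts we therefore have $(\sigma\delta/2)^n\le2^{-(m-2T)/2}\,8^{2nT}$. As $T\ge80\ell$, this means

$$m\le2T+12nT+2n(19\ell+1)\le15nT.$$

The number of target cuts is at most $2T$ times the quota. □

We always use the rule with the smaller bound. One run then makes $O(N)$ queries, and never more than $1360\,n^2\ell\le\lambda^{-3}$.

### 4.3. What the search achieves

For $x\in K$, let

$$S(x)=\{y\in K:\langle G(y),x-y\rangle>\delta\}$$

be the set of points that cut off $x$ deeply.

**Theorem 4.3.** *Suppose that Algorithm 4.1 returns $\rho$, under either rule. Then:*

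1. *For each $x\in K$ with $|x|<\rho$, some queried point lies in $S(x)$.*
2. *The queried points of norm at most $\rho+8\sigma$ form a $\lambda$-thin set.*

**Proof.** *1.* Such an $x$ was removed by a position cut at some centroid $x'$. At that step $\langle g,x-x'\rangle>0$ and $\langle g,x'-y\rangle>\delta$. Adding these gives $y\in S(x)$.

*2.* Put $R=\rho+8\sigma$. Assume that there is a ball $D\subset K$ of radius $\lambda^5$, no point of which is cut off by a query of norm at most $R$. Let $D'$ be the concentric ball of half the radius, so that

$$\operatorname{vol}D'\ge2^{-6n\ell}\operatorname{vol}K. \tag{7}$$

We show that there are fewer than $T$ stalls, which is a contradiction.

*Target cuts with $|y|\le R$ preserve $D'$.* At a target cut, (5) gives

$$\lambda^3\langle g,y-q\rangle=(1-\lambda^3-\lambda^9)\langle g,x-y\rangle+\langle g,h-\lambda^9y\rangle\le3\lambda^9.$$

So $\langle g,y-q\rangle\le\lambda^5/2$. If $|y|\le R$, each $v\in D'$ satisfies $\langle g,v-y\rangle\le-\lambda^5/2$. Hence $D'\subset H$.

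*Epochs.* Assign round $k$ to epoch $i$ if

$$2^{-i-1}\le R-\rho_k<2^{-i}.$$

Since $8\sigma\le R-\rho_k<2$, we have $-1\le i\le J-3$. There are thus at most $2\ell$ epochs, and $i$ does not decrease with time.

Call a round of epoch $i$ *fine* if its level satisfies $j\ge i+3$, and *coarse* otherwise. In a fine round every query satisfies

$$|y|\le\rho_k+\tfrac32\Delta_k+\sigma\le\rho_k+2\Delta_k\le R-2^{-i-2}. \tag{8}$$

*There are few coarse rounds.* An advance at a level $j\le i+3$ increases $\rho(X)$ by at least $2^{-i-3}$. Epoch $i$ therefore contains at most four such advances, and there are at most $8\ell$ altogether.

Consider the quantity $\min\{j,i+3\}\in[0,J]$. It increases by at least 1 at each coarse stall. It can decrease only at the advances just counted, and then by at most 1. So there are at most $J+8\ell\le10\ell$ coarse stalls, and at most $18\ell$ coarse rounds.

*Conclusion for Rule B.* Each stall multiplies the total mass by at most

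$$\Big(1-\frac1{2(n+1)}\Big)^n\le e^{-1/4}<2^{-1/3}.$$

By (8), the density on $D'$ can be halved only in coarse rounds, hence at most $18n\ell$ times. With (7) we obtain $2^{-24n\ell}\le2^{-T/3}$. Thus $T\le72n\ell$, contrary to the choice of $T$.

*Conclusion for Rule A.* A *stretch* is a maximal sequence of consecutive fine rounds within one epoch. A stretch that does not contain the last round of its epoch ends with an advance at level $i+3$. So each epoch has at most five stretches. Let $s_i$ be the largest number of stalls in a stretch of epoch $i$, with $s_i=0$ if there is no stretch.

If $s_i\ge2$, choose $p_i$ with $s_i/4<2^{p_i}\le s_i/2$. The stalls of that stretch have consecutive numbers, and these include two consecutive multiples of $2^{p_i}$. The corresponding two resets of $W_{p_i}$ enclose only rounds of the stretch. Let $U_i$ be the body $W_{p_i}$ just after the first reset, and $U_i'$ the same body just before the second.

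A reset uses only target cuts with $|y|\le\rho(X)\le R$. These preserve $D'$, so the exceptional case of an intersection without interior does not occur. By (8), the cuts between the two resets preserve $D'$ too. There are at least $n2^{p_i}$ of them. Consequently

$$D'\subset U_i',\qquad\operatorname{vol}U_i'\le2^{-n2^{p_i}/2}\operatorname{vol}U_i. \tag{9}$$

Now let $i'\ge i+2$ be another epoch with $s_{i'}\ge2$. When $U_{i'}$ is formed, we have $\rho(X)>R-2^{-i-2}$. By (8), this reset uses every half-space that defines $U_i'$. Hence

$$U_{i'}\subset U_i'.$$

The volume reductions (9) of all epochs of the same parity therefore multiply. By (7), the sum of $2^{p_i}$ over these epochs is at most $12\ell$. Adding both parities and the epochs with $s_i\le1$ gives

$$\sum_is_i\le4\cdot24\ell+2\ell=98\ell.$$

So there are at most $490\ell$ fine stalls and $10\ell$ coarse ones. This contradicts $T=512\ell$. □

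## 5. Complexity analysis

Both methods have the same outline. The search returns $\rho$, and we test the single radius

$$r=\rho-2\sigma$$

by Lemma 3.4. If the test covers $K_{r-\sigma}$, then Theorem 4.3(2) supplies the set $Z_1$ needed in Proposition 3.2, and we obtain an $\varepsilon$-solution.

Otherwise the test yields a $\mu$-thin set in $K_r$, and we apply Proposition 3.3. Every $x\in K_{r+\sigma}$ has $|x|<\rho$, so Theorem 4.3(1) provides known points of $S(x)$ from which to construct $q(x)$. It remains to deal with the alternative (4).

### 5.1. Random perturbations

Let $B(y,\tau)\subset K$. Let $u$ and $u'$ be independent and uniformly distributed in $B(0,a)$ and $B(0,a')$, where $a=\lambda^{34}$ and $a'=\lambda^{58}$. Consider the event

$$E:\qquad G(y+u)\ne0\quad\text{and}\quad\langle G(y),u\rangle>0>\langle G(y+u'),u\rangle.$$

We call $y$ **regular** if $E$ has probability at most $\lambda\delta$. The next lemma is a continuity estimate which holds for every quasimonotone operator.

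**Lemma 5.1.** *Let $B(c,2\tau)\subset K$, and let $y$ be uniformly distributed in $B(c,\tau)$. Then $y$ is regular with probability at least $1-\lambda^5$.*

**Proof.** Let $y,u,u'$ be independent, and put $w=u-u'$. On $E$, (2) gives $\langle G(y+u),u\rangle\ge0$. Hence $E$ is contained in the union of the events

$$\begin{aligned}
E_1&:\quad G(y+u')\ne0,\quad|\langle G(y+u'),u\rangle|\le a',\\
E_2&:\quad G(y+u)\ne0,\quad|\langle G(y+u),u\rangle|\le a',\\
E_3&:\quad\langle G(y+u'),w\rangle<0<\langle G(y+u'+w),w\rangle.
\end{aligned}$$

Since $u$ is independent of $y+u'$, Lemma 2.3 gives $\Pr(E_1)\le na'/a$.

The density of $(y+u,u)$ is at most $(1+a/\tau)^n\le2$ times the uniform density on $B(c,\tau+a)\times B(0,a)$. So Lemma 2.3 also gives $\Pr(E_2)\le2na'/a$.

For $E_3$, fix $u$ and $u'$, and consider the set of points $v$ with $\langle G(v),w\rangle<0<\langle G(v+w),w\rangle$. It cannot contain both $v$ and $v+sw$ with $s>1$. Indeed, $v+w$ would cut off $v+sw$, and (2) would give $\langle G(v+sw),w\rangle\ge0$. The set therefore meets each line parallel to $w$ in a set of diameter at most $|w|\le2a$. By Lemma 2.3, $\Pr(E_3)\le na/\tau$.

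Altogether $\Pr(E)\le4n\lambda^{24}\le\lambda^{23}$. Since $\lambda\delta=\lambda^{18}$, Markov's inequality proves the assertion. □

A **probe** at a queried point $y$ consists of at most two queries. Draw $u'$ as above and query $y+u'$. If the wedge

$$\{u\in B(0,a):\langle G(y),u\rangle>0>\langle G(y+u'),u\rangle\} \tag{10}$$

is nonempty, draw $u$ uniformly from it and query $y+u$.

**Lemma 5.2.** *Let $y\in S(x)$ be regular, and let (4) hold with $q(x)=y$. Then a probe at $y$ finds a zero of $G$ with probability at least $2/5$.*

**Proof.** By (4), $\langle G(z),z-y\rangle<3\mu$. Let $E'$ be the event $\langle G(z),u'\rangle\ge3\mu$. By symmetry and Lemma 2.3,

$$\Pr(E')\ge\frac12-\frac{3n\mu}{2a'}\ge\frac12-\lambda.$$

On $E'$ the point $z$ cuts off $y+u'$, so (2) gives $\langle G(y+u'),z-y\rangle\le a'$. On the other hand, $\langle G(y),z-y\rangle>\delta-\mu$. As $|z-y|\le2$, we obtain

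$$|G(y)-G(y+u')|\ge\delta/3.$$

If $G(y+u')\ne0$, these two unit vectors enclose an angle of at least $\delta/3$. The wedge (10) then occupies at least the fraction $\delta/(6\pi)\ge\delta/20$ of $B(0,a)$.

The probability that $E'$ occurs and the probe finds no zero is therefore at most $(20/\delta)\Pr(E)\le20\lambda$. So the probe succeeds with probability at least $\frac12-21\lambda\ge\frac25$. □

**Proof of Theorem 1.5(1).** Run Algorithm 4.1 once, with independent perturbations distributed uniformly in $B(0,\tau)$. It makes at most $\lambda^{-3}$ queries. Apply Lemma 5.1 to each of them, conditionally on the past. With probability at least $1-\lambda^2$, all queried points are regular.

Continue as described at the beginning of this section. If Proposition 3.3 is needed, let $q(x)$ be the first query of the search that lies in $S(x)$. If (4) occurs, make $4\ell$ independent probes at $q(x)$, and report failure if none finds a zero. When $q(x)$ is regular, Lemma 5.2 bounds the probability of failure by $(3/5)^{4\ell}\le\lambda^2$.

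The total probability of failure is at most $2\lambda^2$, which is smaller than the prescribed accuracy. The number of queries is $O(N)+O(n\ell)=O(N)$. □

### 5.2. Deterministic perturbations

Here we exclude (4) altogether, by cutting off each point from many positions. A *slab* of width $w$ is a set $\{v:|\langle e,v\rangle-b|\le w/2\}$ with $|e|=1$. The following lemma uses the method of conditional expectations, see [16].

**Lemma 5.3.** *In any sequence of at most $\lambda^{-4}$ steps (5), the perturbations can be chosen deterministically so that no slab of width $8n\delta$ contains more than $18(n+1)$ of the queries, counted with multiplicity.*

**Proof.** Consider the slabs of width $12n\delta$ for which $e$ belongs to a fixed $\delta$-net of the unit sphere and $b\in[-1,1]$ is a multiple of $\delta$. The net can be chosen so that there are at most $(3/\delta)^{n+1}$ such slabs. The intersection of $B(0,1)$ with any slab of width $8n\delta$ lies in one of them.

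Give each slab of this family the weight $\lambda^{-m}$, where $m$ is the number of queries it contains so far. By Lemma 2.3, a uniformly distributed perturbation puts the next query into a given slab with probability at most $6n^2\delta/\tau\le\lambda^5$. Hence some perturbation multiplies the total weight by at most $1+\lambda^4$, and we choose such a one.

The final total weight is at most $e(3/\delta)^{n+1}\le\lambda^{-18(n+1)}$, where $e$ now denotes Euler's number. This bounds every $m$ by $18(n+1)$. □

**Proof of Theorem 1.5(2).** Run Algorithm 4.1 from scratch $19(n+1)$ times. Together these runs make at most $\lambda^{-4}$ steps, and we choose all their perturbations by a single application of Lemma 5.3. Let $\rho$ be the smallest value returned. Continue as described at the beginning of this section, taking $Z_1$ from the run that returned $\rho$.

Suppose that Proposition 3.3 is needed, and let $|x|<\rho$. By Theorem 4.3(1), every run has made a query in $S(x)$. The convex hull $C(x)$ of these queries thus lies in no slab of width $8n\delta$. By John's theorem, $C(x)$ contains an ellipsoid all of whose semiaxes exceed $4\delta$. Let $q(x)$ be its center.

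Let $z\in K\cap B(x,\mu)$ with $G(z)\ne0$. Every $y\in S(x)$ cuts off $z$, so (2) gives $\langle G(z),y-x\rangle\le\mu$. This inequality extends to all $y\in C(x)$. Taking $y=q(x)+4\delta G(z)$ yields

$$\langle G(z),x-q(x)\rangle\ge4\delta-\mu>2\mu.$$

So (4) is impossible, and Proposition 3.3 returns an $\varepsilon$-solution. The number of queries is $O(nN)$. □

## 6. Concluding Remarks

We have shown that, as far as evaluations of the operator are concerned, the cut property is almost entirely dispensable. Under Assumption A, and with accuracy measured as in Definition 1.3:

- randomized methods need at most a factor $O(\log\log(n/\varepsilon))$ more queries than convex minimization requires, when $\varepsilon\le c/n$;
- deterministically, a budget of $k$ queries gives accuracy $O(n\,2^{-ck/n^3})$ with an absolute constant $c>0$. This is a linear rate which involves no error bound, modulus of continuity or condition number.

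Both statements apply in particular to all set-valued pseudomonotone operators on a convex body.

The results have two limitations. First, we counted only queries. Exact centroids, centerpoints and the choice in Lemma 5.3 are expensive, and we make no claim about arithmetic cost. Second, quasimonotonicity is used between arbitrary pairs of points. Our proofs therefore do not cover operators that are merely pseudomonotone with respect to the solution set, which are admitted in [12].

Two questions remain open. The factor $\log L$ arises only because Rule A serves that many bodies in each round, and we do not know whether $O(nL)$ queries suffice. We also do not know whether a deterministic method can match the randomized bound.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang: A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

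[2] D. Aussel, N. Hadjisavvas: On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004) 445–450.

[3] G. Braun, C. Guzmán, S. Pokutta: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inform. Theory 63 (2017) 4709–4724.

[4] J.-P. Crouzeix, P. Marcotte, D. Zhu: Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities, Math. Program. 88 (2000) 521–539.

[5] A. Daniely, A. Gonen, S. Shalev-Shwartz: Strongly adaptive online learning, in: Proc. 32nd Int. Conf. on Machine Learning (2015).

[6] J.-L. Goffin, P. Marcotte, D. Zhu: An analytic center cutting plane method for pseudomonotone variational inequalities, Oper. Res. Lett. 20 (1997) 1–6.

[7] A. A. Goldstein: Optimization of Lipschitz continuous functions, Math. Program. 13 (1977) 14–22.

[8] B. Grünbaum: Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960) 1257–1261.

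[9] E. Hazan, C. Seshadhri: Efficient learning algorithms for changing environments, in: Proc. 26th Int. Conf. on Machine Learning (2009).

[10] F. John: Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York (1948) 187–204.

[11] I. V. Konnov: Combined Relaxation Methods for Variational Inequalities, Springer, Berlin (2001).

[12] N. Langenberg: On the cutting plane property and the Bregman proximal point algorithm, J. Convex Analysis 18 (2011) 601–619.

[13] N. Littlestone, M. K. Warmuth: The weighted majority algorithm, Inform. and Comput. 108 (1994) 212–261.

[14] A. Nemirovski, S. Onn, U. G. Rothblum: Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52–78.

[15] A. S. Nemirovski, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983).

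[16] P. Raghavan: Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37 (1988) 130–143.

[17] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, J. Spencer: Coping with errors in binary search procedures, J. Comput. System Sci. 20 (1980) 396–404.

[18] A. Soleymani, G. Farina, P. Jaillet: Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.
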